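# From Conditioning to Linearity: A Short Proof of the Exact Forgetting Identity in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that fits tasks one after another can lose accuracy on those it fitted first. For linear regression with a shared solution and i.i.d. tasks, Xu and Ma (2026) expressed this forgetting by an exact operator identity. Their proof conditions on the evaluated task and averages its past and its future separately. We prove the identity under the same hypotheses by a single substitution, with no conditioning and no division of the history. The only property of independence we need for it is that the mean of a product of independent scalars is the product of their means. We also give shorter proofs of their asymptotic formula, exponential decay guarantee, and recovery-time bound, each in a somewhat sharper form.

## 1 Introduction

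Training on a new task can undo what a model learned from an old one. Linear regression with exact fitting is a basic model of this effect, and forgetting in that model has been bounded under cyclic and random task orders (Evron et al., 2022; 2026). Xu and Ma (2026) computed it exactly for tasks drawn independently from an arbitrary distribution. Their main theorem is the resulting identity (their Theorem 3.1). We ask how little is needed to prove it.

Suppose that tasks $(X_t,y_t)$ are drawn i.i.d. from a law $\Pi$ and are all solved by one vector $w^\star$. The learner starts at zero and always moves to the nearest solution of the current task. The quantity to be computed is

$$
F^\Pi(k)=\frac1k\sum_{t=1}^k\mathbb E\,\ell_t(w_k),\qquad
\ell_t(w)=\frac1{n_t}\|X_tw-y_t\|^2 .
$$

Each update multiplies the error by a random projector $P_j$. Two things prevent us from replacing these projectors by their means: the loss is quadratic in each $P_j$, and task $t$ determines both $P_t$ and the loss function.

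Xu and Ma cut the product of projectors at $t$, rearrange the blocks inside a trace, and use conditional independence given task $t$. They then apply a forward averaging formula to the past and a backward one, with a random argument, to the future.

We instead use the lift $A\mapsto P_jAP_j$ from the analysis of the Kaczmarz method (Agaskar et al., 2014; Wang et al., 2015). The loss is linear in each lifted update separately. Every lifted update except the $t$-th can therefore be replaced by its mean where it stands. This substitution gives the identity.

**Our Contributions.** Theorem numbers below match those of the corresponding results of Xu and Ma.

1. **A one-step proof of the identity.** We prove Theorem 3.1 at full strength, directly from the definitions.
2. **Convergence with fewer tools.** We obtain the asymptotic formula without the spectral expansion, and with an explicit remainder. We obtain exponential decay without the identity, and with the operator norm in place of the Frobenius norm.
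3. **Recovery from a one-step inequality.** We derive the recovery-time bound from Cauchy–Schwarz and Pythagoras' theorem.

No proof relies on a result quoted from the references.

## 2 Setup

Let $(X_t,y_t)$, $t\ge1$, be i.i.d. with law $\Pi$, where $X_t\in\mathbb R^{n_t\times d}$ and $y_t=X_tw^\star$ for a fixed $w^\star$. Set $w_0=0$, and let $w_t$ be the solution of $X_tw=y_t$ nearest to $w_{t-1}$. Let $P_t$ be the orthogonal projector onto $\operatorname{null}(X_t)$, and put

$$
e_t=w_t-w^\star,\qquad C_t=\frac1{n_t}X_t^\top X_t,\qquad X_\star=w^\star w^{\star\top}.
$$

Like Xu and Ma, we assume $\mathbb E\|C_1\|_F<\infty$. We need no condition on the rank of $X_t$ or the support of $\Pi$.

The solutions of task $t$ form the set $w^\star+\operatorname{null}(X_t)$, so $e_t$ is the point of $\operatorname{null}(X_t)$ nearest to $e_{t-1}$. Hence

$$
e_t=P_te_{t-1},\qquad e_0=-w^\star,\qquad \ell_t(w_k)=e_k^\top C_te_k. \tag{1}
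$$

Give the space $\mathbb S^d$ of symmetric matrices the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. Define linear maps on this space by

$$
K_t(A)=P_tAP_t,\qquad S=\mathbb E K_t .
$$

Thus $S$ is the operator $S_\Pi$ of Xu and Ma. The map $K_t$ is idempotent and satisfies $\langle A,K_tB\rangle=\operatorname{tr}(AP_tBP_t)=\langle K_tA,B\rangle$, so it is an orthogonal projector. Its mean $S$ is therefore self-adjoint and positive semidefinite. For maps on $\mathbb S^d$, $\|\cdot\|$ denotes the operator norm.

## 3 Exact Dynamics by Linearity

We now prove the main theorem and then compare the argument with the original one.

**Theorem 3.1 (Exact forgetting identity; Xu and Ma).** *For every $k\ge2$,*

$$
F^\Pi(k)=\frac1k\sum_{t=1}^{k-1}\mathbb E\operatorname{tr}\!\Big(S^{k-t}(C_t)\,P_t\,S^{t-1}(X_\star)\,P_t\Big).
$$

**Proof.** By (1), $e_ke_k^\top=K_k\cdots K_1X_\star$. So for $1\le t\le k$, in an orthonormal basis of $\mathbb S^d$,

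$$
\ell_t(w_k)=\langle C_t,K_k\cdots K_1X_\star\rangle
=\sum_{i_0,\dots,i_k}(C_t)_{i_k}(K_k)_{i_ki_{k-1}}\cdots(K_1)_{i_1i_0}(X_\star)_{i_0}.
$$

Each term is integrable, since the entries of $K_j$ lie in $[-1,1]$. For $j\ne t$, the entry of $K_j$ is independent of all the other factors in its term, so under the expectation we may replace it by its mean. Thus

$$
\mathbb E\,\ell_t(w_k)=\mathbb E\big\langle C_t,\;S^{k-t}K_tS^{t-1}X_\star\big\rangle. \tag{2}
$$

Move the self-adjoint map $S^{k-t}$ across the inner product and average over $t$, omitting the term $\ell_k(w_k)=0$. ∎

**What the substitution replaces.** The original proof (Xu and Ma, 2026, Appendix B.1) has three probabilistic steps:

- a factorization of the conditional expectation given task $t$;
- a formula for the second moment of the error before time $t$;
- a formula for the conditional mean of $C_t$ conjugated by the later projectors.

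Each of the two formulas requires its own induction, and the two run in opposite directions of time. The proof above uses none of these steps. It treats all $j\ne t$ alike, and the dependence between $C_t$ and $K_t$ needs no attention because neither is touched.

**The spectral expansion.** Write $S=\sum_r\rho_rQ_r$, with distinct eigenvalues $\rho_r$ and spectral projectors $Q_r$. As Xu and Ma observe in their Theorem 3.2, inserting this into the identity gives

$$
F^\Pi(k)=\frac1k\sum_{r,s}\mathbb E\langle Q_rC_1,K_1Q_sX_\star\rangle\sum_{t=1}^{k-1}\rho_r^{k-t}\rho_s^{t-1},
$$

where $0^0=1$, as everywhere below. We will not need this expansion.

## 4 Convergence Rates by Direct Estimates

Formula (2) places all dependence on time in a single product of operators. We estimate that product to get the leading term and an upper bound, and then prove exponential decay by a separate scalar argument.

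Put $\rho=\|S\|$. Let $Q$ be the orthogonal projector onto the eigenspace of $\rho$, and let $\eta$ be the norm of $S$ on $\ker Q$. Define

$$
c=\mathbb E\langle C_1,QK_1QX_\star\rangle,\qquad M=\|X_\star\|_F\,\mathbb E\|C_1\|_F .
$$

The number $c$ is the coefficient $c_\Pi^{\mathrm{top}}(w^\star)$ of Xu and Ma.

**Theorem 4.1 (Leading term with an explicit remainder).** *If $\eta<\rho$, then for every $k\ge1$,*

$$
\big|F^\Pi(k)-c\rho^{k-1}\big|\le\frac{2M}{1-\eta/\rho}\cdot\frac{\rho^{k-1}}k .
$$

**Proof.** Let $U=S/\rho$ and $\theta=\eta/\rho$. The map $U$ is the identity on the range of $Q$ and has norm $\theta$ on the invariant subspace $\ker Q$. Hence $\|U^m-Q\|\le\theta^m$ for $m\ge0$. Since $U$, $Q$ and $K_t$ have norm at most one, replacing the two powers one at a time gives

$$
\|U^{k-t}K_tU^{t-1}-QK_tQ\|\le\theta^{k-t}+\theta^{t-1}.
$$

By (2), $|\mathbb E\ell_t(w_k)-c\rho^{k-1}|\le M\rho^{k-1}(\theta^{k-t}+\theta^{t-1})$. Average over $t=1,\dots,k$ and bound each geometric sum by $1/(1-\theta)$. ∎

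This implies the remainder $O(\rho^{k-1}/k+\eta^{k-1})$ stated by Xu and Ma, and it supplies a constant valid at every horizon.

**Theorem 4.2 (Exponential upper bound; Xu and Ma).** *For every $k\ge2$, $F^\Pi(k)\le\frac{k-1}{k}\rho^{k-1}M$.*

**Proof.** The operator in (2) has norm at most $\rho^{k-1}$, and $\ell_k(w_k)=0$. ∎

If some direction is never observed, then $\rho=1$ and this bound does not decay. To handle such directions, let $H=\mathbb E[I-P_1]$ and $V=(\ker H)^\perp$, and let $R$ be the orthogonal projector onto $V$. When $V\ne\{0\}$, let $g\in(0,1]$ be the smallest positive eigenvalue of $H$.

**Theorem 4.3 (Decay for every task distribution).** *If $V=\{0\}$, then $F^\Pi\equiv0$. Otherwise, for every $k\ge2$,*

$$
F^\Pi(k)\le\frac{k-1}k\,(1-g)^{k-1}\,\|Rw^\star\|^2\,\mathbb E\|C_1\|_{\mathrm{op}} .
$$

**Proof.** For $v\in\ker H$ we have $\mathbb E\|(I-P_j)v\|^2=v^\top Hv=0$. Applying this to a basis of $\ker H$ shows that, almost surely, the row space of every $X_j$ lies in $V$. So $Rw^\star$ is also a shared solution. The iterates and losses depend only on the tasks, so we may assume $w^\star=Rw^\star$. Each increment $e_j-e_{j-1}$ lies in a row space, and hence every $e_j$ lies in $V$. This settles the case $V=\{0\}$.

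Otherwise, for each fixed $v\in V$,

$$
\mathbb E\|P_jv\|^2=\|v\|^2-v^\top Hv\le(1-g)\|v\|^2. \tag{3}
$$

Fix $t<k$ and set $a_j=\mathbb E\big[\|C_t\|_{\mathrm{op}}\|e_j\|^2\big]$. For $j\ne t$, the projector $P_j$ is independent of the pair $(C_t,e_{j-1})$, so (3) gives $a_j\le(1-g)a_{j-1}$. Also $a_t\le a_{t-1}$, because $P_t$ is a contraction. Therefore

$$
\mathbb E\ell_t(w_k)\le a_k\le(1-g)^{k-1}a_0 .
$$

Sum over $t<k$ and divide by $k$. ∎

Exponential decay thus needs neither the identity nor the operator $S$. Evaluating a task that was used in training costs at most one of the $k$ contraction factors. The next statement recovers the rest of Corollary 4.3 of Xu and Ma.

**Corollary 4.4 (The restricted spectral rate; Xu and Ma).** *Suppose $V\neq\{0\}$, and let $\rho_V$ be the norm of $S$ on $W=\{A\in\mathbb S^d:A=RAR\}$. Then $\rho_V\le1-g$, and for every $k\ge2$,*

$$
F^\Pi(k)\le\frac{k-1}k\,\rho_V^{k-1}\,\|Rw^\star\|^2\,\mathbb E\|C_1\|_F .
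$$

**Proof sketch.** Repeat the proof of Theorem 4.2 inside $W$, and apply (3) column by column. The details are in Appendix A.

## 5 Forgetting and Recovery of a Single Task

We turn from average forgetting to the loss of one prescribed task. In the protocol of Xu and Ma, the learner fits $T$ tasks from $\Pi$, then a fixed task $\tau$ that is also solved by $w^\star$, and then further independent tasks from $\Pi$. Write $C=C_\tau$ and $u_m=w_{T+1+m}-w^\star$, and set

$$
G_m=\mathbb E\,u_m^\top Cu_m,\qquad E_m=\mathbb E\|u_m\|^2,\qquad h=\|C^{1/2}HC^{1/2}\|_{\mathrm{op}} .
$$

For $G_m>0$ and $0<\varepsilon<1$, the recovery time $R_\varepsilon(m)$ is the least $s\ge0$ such that $G_{m+s'}\le\varepsilon G_m$ for all $s'\ge s$.

**Theorem 5.1 (Recovery and decrease of the error).** *For all $m,s\ge0$,*

$$
\sqrt{G_m}-\sqrt{G_{m+s}}\le\sqrt{s\,h\,(E_m-E_{m+s})}. \tag{4}
$$

*If $C\ne0$ and $\operatorname{range}(C)\subseteq V$, then $h>0$ and $G_m\to0$. In that case, whenever $G_m>0$ and $0<\varepsilon<1$,*

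$$
R_\varepsilon(m)\ge\left\lceil\frac{(1-\sqrt\varepsilon)^2G_m}{hE_m}\right\rceil .
$$

**Proof sketch.** Split $u_m$ into the part kept by the next update and the part removed. Cauchy–Schwarz gives (4) for $s=1$, and the differences telescope. Appendix B contains the complete argument.

Xu and Ma prove (4) with $E_m$ in place of $E_m-E_{m+s}$. The sharper form bounds the improvement on the old task by the parameter error actually removed during those $s$ steps.

## 6 Related Work

Evron et al. (2022) describe continual linear regression by the projection recursion (1) and bound forgetting under cyclic and random orders. Evron et al. (2026) improve the random-order bounds, using among other tools the operator $S$ for finite task collections. Schliserman and Koren (2026) obtain an $O(1/k)$ forgetting rate from a last-iterate analysis of SGD. These worst-case guarantees do not determine the forgetting curve of a given distribution.

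The closest work is that of Xu and Ma (2026). The identity, the spectral expansion, and the original forms of all statements in Sections 4 and 5 are theirs. Our proofs of Theorem 4.2 and Corollary 4.4 are their norm estimates, rewritten for (2). For finitely supported laws they also record a matrix recurrence, which they use as a numerical check (their Appendix E.2). We know of no earlier proof of the general identity other than theirs.

The lift comes from randomized Kaczmarz analysis. Agaskar et al. (2014) compute the exact mean squared error, and Wang et al. (2015) extend the computation to inconsistent systems by what they call a lifting trick, based on $\mathbb E[P\otimes P]$. In that setting the error is measured by a fixed quadratic form and every update is averaged. Formula (2) is the variant in which the form is random and one update is left in place.

Inequality (3) is the contraction argument of Strohmer and Vershynin (2009). Its form for rank-deficient systems, with the least-norm solution and the smallest positive eigenvalue, appears in Gower and Richtárik (2015). Telescoping squared errors is standard for projection methods. Schliserman and Koren (2026, Lemma 2) combine it with Cauchy–Schwarz to compare second moments of stochastic gradients.

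## Contribution and Comparison of Tools

The original proof of the identity is already short, and both proofs rest on the projection recursion and the independence of tasks. Our simplification replaces its three probabilistic steps by one elementary substitution. The savings in length are larger for the consequences.

| Result | Tools used by Xu and Ma | Tools used here |
|---|---|---|
| Exact identity | Split into past and future, conditional independence, forward and backward averaging formulas | Means of products of independent scalars |
| Leading term | Expansion over pairs of eigenvalues, closed forms for the sums, three classes of terms | One triangle inequality and a geometric series |
| Decay at rate $1-g$ | The identity, the Frobenius bound, the restricted operator, the Rayleigh principle | A scalar recursion |
| Recovery time | The $s$-step mean dynamics, conditional Jensen, functional calculus | Cauchy–Schwarz and Pythagoras' theorem |

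Appendices A and B complete the two proofs sketched above. Neither is needed for Theorem 3.1. Both use a fact from the proof of Theorem 4.3: almost surely, $I-P_j$ projects onto a subspace of $V$, so $P_j$ commutes with $R$.

## A Proof of Corollary 4.4

Since $P_j$ commutes with $R$, the maps $K_j$ and $S$ preserve $W$. As in Theorem 4.3, we may assume $w^\star=Rw^\star$. Then $X_\star\in W$ and $\|X_\star\|_F=\|Rw^\star\|^2$, so

$$
\|S^{k-t}K_tS^{t-1}X_\star\|_F\le\rho_V^{k-1}\|Rw^\star\|^2 .
$$

Insert this into (2), sum over $t<k$, and divide by $k$ to obtain the bound on $F^\Pi(k)$.

The columns of any $A\in W$ lie in $V$. Applying (3) to each column gives

$$
\langle A,SA\rangle=\mathbb E\|P_1AP_1\|_F^2\le\mathbb E\|P_1A\|_F^2\le(1-g)\|A\|_F^2 .
$$

Since $S$ is self-adjoint and positive semidefinite on $W$, it follows that $\rho_V\le1-g$. ∎

## B Proof of Theorem 5.1

**One step.** Let $u=u_m$, and let $P$ be the next projector, which is independent of $u$. Since $I-P$ is symmetric and idempotent,

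$$
u^\top Cu=(C^{1/2}u)^\top(C^{1/2}Pu)+\big((I-P)Cu\big)^\top\big((I-P)u\big).
$$

The first two vectors on the right have mean squared norms $G_m$ and $G_{m+1}$. For the other two, independence and Pythagoras' theorem give

$$
\mathbb E\|(I-P)Cu\|^2=\mathbb E\,u^\top CHCu\le hG_m,\qquad
\mathbb E\|(I-P)u\|^2=E_m-E_{m+1}.
$$

Take expectations, apply Cauchy–Schwarz to both products, and divide by $\sqrt{G_m}$. This yields

$$
\sqrt{G_m}-\sqrt{G_{m+1}}\le\sqrt{h(E_m-E_{m+1})},
$$

which also holds trivially when $G_m=0$. Summing over $s$ consecutive steps and applying Cauchy–Schwarz to the sum proves (4).

**Recovery.** Suppose $C\ne0$ and $\operatorname{range}(C)\subseteq V$. Then $h>0$, because $H$ is positive definite on $V$. The vectors $Ru_m\in V$ satisfy $Ru_{m+1}=P(Ru_m)$, and $C=RCR$. Hence (3) gives

$$
G_m\le\|C\|_{\mathrm{op}}\,\mathbb E\|Ru_m\|^2\le\|C\|_{\mathrm{op}}(1-g)^mE_0\longrightarrow0 .
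$$

In particular, $s=R_\varepsilon(m)$ is finite whenever $G_m>0$. For this $s$ we have $G_{m+s}\le\varepsilon G_m$, so (4) implies $(1-\sqrt\varepsilon)\sqrt{G_m}\le\sqrt{shE_m}$. Squaring and using that $s$ is an integer gives the stated bound. ∎
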